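\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}

\title{PAC Ranking from Listwise Queries by Counting Wins:\\ Short Proofs of the Lower and Upper Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits PAC (probably approximately correct) top-$k$ selection and total ranking of $n$ items from $l$-wise queries under the multinomial logit model. Ren, Liu, and Shroff showed that top-$k$ selection needs $\Omega(\frac{n}{\epsilon^2}\log\frac{k}{\delta})$ queries, that $O(\frac{n}{\epsilon^2}\log\frac{k+l}{\delta})$ queries suffice, and that total ranking takes $\Theta(\frac{n}{\epsilon^2}\log\frac{n}{\delta})$ queries. We give short, self-contained proofs of these bounds over their full parameter ranges. The lower bounds come from one change of measure and one average. The upper bounds come from querying random sets a fixed number of times and sorting the items by their wins. The same proofs close the gap for top-$k$ selection, whose sample complexity is $\Theta(\epsilon^{-2}(n\log\frac{k}{\delta}+l\log l))$.
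\end{abstract}

\section{Introduction}\label{sec:intro}
Search engines and recommendation systems learn preferences by showing a user a list of items and recording which one is chosen. In active ranking, the learner chooses each list after seeing the earlier answers, and the question is how many lists are needed to find the best $k$ items or to order all of them. \citet{RLS18} studied the approximate versions of both tasks for lists of any fixed length $l$. Their main result is a pair of nearly matching bounds for top-$k$ selection (their Theorems~1 and~8), accompanied by matching bounds for total ranking (their Theorems~3 and~5).

Their lower bound is a reduction to a bandit theorem, which does most of the work. Their upper bound runs a sequential test for every pair of items, removes items at random times, and pads the lists with removed items. It then bounds the queries lost to padding, and places the whole procedure inside a tournament of groups, where the error probability must be shared according to how the good items fall into the groups.

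We show that all of these steps can be dropped. For the upper bounds, query uniformly random lists a fixed number of times. The winners are then i.i.d., and one exponential moment bounds the probability that a given pair is misordered. A union bound turns this into total ranking. Markov's inequality turns it into an elimination step for top-$k$ selection. Elimination stops before the pool becomes smaller than a list, so padding never arises. For the lower bounds, we work directly with the queries and average one inequality over pairs of instances that differ in a single item. The proofs use no outside result beyond textbook probability.

The upper bounds are proved for these simpler algorithms, not for the pseudocode of \citet{RLS18}. They hold under the same hypotheses and give at least the same guarantees, with a deterministic number of queries.

\section{Problem Formulation}\label{sec:pf}
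We use the setting of \citet{RLS18}. The items $[n]=\{1,\dots,n\}$ have unknown scores $\theta_i>0$, scaled so that the largest is $1$. A query is a set $S$ of exactly $l$ items, where $2\le l\le n$. Under the multinomial logit (MNL) model, it returns a winner $i\in S$, independently of the past, with probability
\[
\PP(i\mid S)=\frac{\theta_i}{\theta(S)},\qquad\text{where }\theta(S):=\sum_{j\in S}\theta_j .
\]
Write $\theta_{[k]}(R)$ for the $k$-th largest score in a set $R$. A subset of $R$ is \emph{$\epsilon$-top-$k$} if it has $k$ items, each with score at least $\theta_{[k]}(R)-\epsilon$. An ordering of $R$ is an \emph{$\epsilon$-ranking} if $i$ precedes $j$ whenever $\theta_i>\theta_j+\epsilon$. Let $\epsilon,\delta\in(0,1)$ and $1\le k\le n/2$.

\begin{problem}[PAC top-$k$ item selection, $k$-IS]
With probability at least $1-\delta$, return an $\epsilon$-top-$k$ subset of $[n]$.
\end{problem}

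\begin{problem}[PAC total ranking, TR]
With probability at least $1-\delta$, return an $\epsilon$-ranking of $[n]$.
\end{problem}

In an $\epsilon$-ranking of $R$, an item with score below $\theta_{[k]}(R)-\epsilon$ comes after all of the $k$ best items. Hence
\begin{equation}\label{eq:prefix}
\text{the first $k$ items of an $\epsilon$-ranking of $R$ form an $\epsilon$-top-$k$ subset of $R$.}
\end{equation}

As in \citet{RLS18}, the ratios of scores are bounded by a constant $C$ (the RBC condition), so all scores lie in $[1/C,1]$. Like theirs, our algorithms take a parameter $\alpha$ with
\begin{equation}\label{eq:alpha}
0<\alpha\le\frac{l-1}{4(l+C-1)} .
\end{equation}
The constant $\alpha=1/(4C)$ is always allowed. Logarithms are natural, and the constants hidden in our theorems are absolute.

\section{Related Work}\label{sec:rw}
The lower bound of \citet{RLS18} simulates MNL queries with Bernoulli arms and invokes Theorem~8 of \citet{KTAS12}. Their later work on pairwise comparisons \citep{RLS20} also argues by reduction. We take from \citet{KTAS12} the instances with three score levels, and the observation that each instance with $k$ high items has $k$ neighbors with distinct answers. The change of measure is the standard one \citep[Lemma~1]{KCG16}, and we include its proof. The argument nearest to ours is that of \citet{SG19b}, who apply this change of measure to similar MNL instances. Their theorem concerns total ranking and assumes a label-invariant algorithm. Our proof streamlines these arguments: one formula gives the divergence of every query, and Jensen's inequality takes the place of the symmetry assumption. Reading the argument backwards gives the term $l\log l$. The corresponding effect for bandits, that the top arms pay $\log(n-k)$ while the others pay $\log k$, appears in \citet{SJR17} and \citet{CLQ17}.

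For listwise upper bounds, \citet{SG19a} find a near-best item with $O(\frac n{\epsilon^2}\log\frac l\delta)$ queries by a tournament of groups, and remove the $\log l$ when shorter lists are allowed. \citet{SG19b} obtain the optimal bound for total ranking by finding a near-best pivot and comparing every item with it. These results do not need the RBC condition. Like that of \citet{RLS18}, their analyses involve random sample sizes, through ratios of win counts or renewal cycles. Ours has none.

Ranking by the number of wins is Borda counting. It was analyzed for pairs by \citet{SW18} and \citet{FHOPR17}, and for non-adaptive listwise data by \citet{CZTS22} and \citet{N22}. Discarding a constant fraction of the items in each round, with Markov's inequality as the justification, is the idea of Median Elimination \citep{EMM06} and Halving \citep{KS10}. For $l=2$, \citet{AAAK17} reduce ranking to bandit problems. The exchange of two items in the proof of Lemma~\ref{lem:pair} is adapted from Lemma~4 of \citet{RLS18}. Our contribution is to arrange these known tools so that a single estimate for pairs proves both upper bounds for every $l$. We are not aware of an earlier statement of the tight top-$k$ bound for general $l$.

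\section{Lower Bound Analysis}\label{sec:lb}
The bounds of this section are for the worst case. As in \citet{KTAS12}, the hard instance may depend on the algorithm, which may be adaptive and randomized.

\subsection{Lower Bound for the $k$-IS Problem}
The following theorem contains Theorem~1 of \citet{RLS18}, which assumes $\epsilon\le\sqrt{1/32}$ and $k\ge6$. Its instances satisfy the RBC condition with $C=1/(1-3\epsilon)\le4$.

\begin{theorem}[Lower bound for $k$-IS]\label{thm:lb}
Let $\epsilon,\delta\in(0,1/4]$, $1\le k\le n/2$, and $2\le l\le n$. If an algorithm solves $k$-IS on all instances with scores in $[1-3\epsilon,1]$, then on one of them its expected number of queries is at least
\[
\frac1{576\,\epsilon^2}\max\Big\{(n-k)\log\frac k\delta,\ \ l\log\frac{n-k}\delta\Big\}
=\Omega\Big(\frac{n\log(k/\delta)+l\log l}{\epsilon^2}\Big).
\]
\end{theorem}

The proof is in Section~\ref{sec:prooflb}. The idea is that the error probability $\delta$ of an instance is shared among the answers of its $k$ neighbors, so a typical one is returned with probability at most about $\delta/k$. A query carries only $O(\epsilon^2/l)$ information about each of its $l$ items, and about $\log(k/\delta)$ is needed for each of $n-k$ items.

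\begin{corollary}[Lower bound for exact selection]\label{cor:exact}
Let $\Delta\in(0,3/8]$, $\delta\in(0,1/4]$, and $2\le k\le n/2$. Consider the instances with scores in $[1-2\Delta,1]$ whose $k$-th and $(k+1)$-th largest scores differ by $\Delta$. Finding their exact top-$k$ set with probability at least $1-\delta$ takes $\Omega(\frac n{\Delta^2}\log\frac k\delta)$ expected queries in the worst case.
\end{corollary}
\begin{proof}
Put $\epsilon=2\Delta/3$. Every instance used in Section~\ref{sec:prooflb} has gap $\Delta$, and its only $\epsilon$-top-$k$ subset is the exact one.
\end{proof}

\subsection{Lower Bound for the TR Problem}
\begin{theorem}[Lower bound for TR]\label{thm:lbtr}
Let $\epsilon,\delta\in(0,1/4]$ and $2\le l\le n$. If an algorithm solves TR on all instances with scores in $[1-3\epsilon,1]$, then on one of them it makes $\Omega(\frac n{\epsilon^2}\log\frac n\delta)$ queries in expectation.
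\end{theorem}
\begin{proof}
Use \eqref{eq:prefix} and Theorem~\ref{thm:lb} with $k=\lfloor n/2\rfloor$, as in \citet{RLS18}.
\end{proof}

\section{Algorithm for PAC Total Ranking}\label{sec:tr}
Both upper bounds use the following non-adaptive procedure.

\begin{algorithm}[H]
\caption{CountWins$(R,\epsilon,\eta)$}
\textbf{Input:} a set $R$ of at least $l$ items, a tolerance $\epsilon$, and an error probability $\eta\in(0,1)$ per pair.
\begin{algorithmic}[1]
\State Query $N=\big\lceil\frac{|R|}{4\alpha^2\epsilon^2}\log\frac1\eta\big\rceil$ independent, uniformly random $l$-subsets of $R$.
\State \Return $R$ in decreasing order of the number of wins, with ties broken arbitrarily.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:pair}
If $i,j\in R$ and $\theta_i>\theta_j+\epsilon$, then CountWins$(R,\epsilon,\eta)$ places $j$ before $i$ with probability at most $\eta$.
\end{lemma}

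This is the only step of the upper bounds that uses the MNL model. It is proved in Section~\ref{sec:proofpair}.

\begin{theorem}[Performance of CountWins]\label{thm:tr}
If $|R|=m\ge l$, then CountWins$(R,\epsilon,\delta/m^2)$ makes $O(\frac m{\alpha^2\epsilon^2}\log\frac m\delta)$ queries and returns an $\epsilon$-ranking of $R$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Sum the bound of Lemma~\ref{lem:pair} over the fewer than $m^2$ pairs.
\end{proof}

With $R=[n]$ and constant $\alpha$, this matches Theorem~\ref{thm:lbtr}.

\section{Algorithm for PAC Top-$k$ Item Selection}\label{sec:kis}
To discard most of the items, we can afford many misordered pairs. The error probability per pair therefore need not depend on the number of items.

\begin{lemma}\label{lem:cut}
Let $|R|=m\ge\max\{16k,l\}$, and let $R'$ be the first $\lfloor m/8\rfloor$ items of CountWins$(R,\epsilon,\frac\delta{16k})$. With probability at least $1-\delta$, we have $\theta_{[k]}(R')\ge\theta_{[k]}(R)-\epsilon$.
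\end{lemma}
\begin{proof}
Fix a set $K$ of $k$ best items of $R$. Call an item of $R$ \emph{bad} if its score is below $\theta_{[k]}(R)-\epsilon$. Let $Z$ count the pairs in which a bad item precedes an item of $K$. By Lemma~\ref{lem:pair}, $\EE Z\le km\cdot\frac{\delta}{16k}=\delta m/16$.

If the conclusion fails, at most $k-1$ items of $R'$ are not bad. Then some item of $K$ lies outside $R'$, and it is preceded by at least $\lfloor m/8\rfloor-(k-1)\ge m/16$ bad items. So $Z\ge m/16$, which has probability at most $\delta$ by Markov's inequality.
\end{proof}

We repeat this step while the pool is large, and then rank what is left.

\begin{algorithm}[H]
\caption{CountAndCut$(k,\epsilon,\delta)$}
\textbf{Initialize:} $R\gets[n]$ and $r\gets0$. Write $\epsilon_r=2^{-r-2}\epsilon$ and $\delta_r=2^{-r-2}\delta$.
\begin{algorithmic}[1]
\While{$|R|\ge16(k+l)$}
\State $R\gets$ the first $\lfloor|R|/8\rfloor$ items of CountWins$(R,\epsilon_r,\frac{\delta_r}{16k})$; \ $r\gets r+1$.
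\EndWhile
\State \Return the first $k$ items of CountWins$(R,\frac\epsilon2,\frac\delta{2|R|^2})$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Performance of CountAndCut]\label{thm:kis}
Let $\epsilon,\delta\in(0,1)$, $1\le k\le n/2$, and $2\le l\le n$. CountAndCut returns an $\epsilon$-top-$k$ subset of $[n]$ with probability at least $1-\delta$. Its number of queries is always
\[
O\Big(\frac{n\log(2k/\delta)+l\log l}{\alpha^2\epsilon^2}\Big),
\qquad\text{and in particular}\qquad
O\Big(\frac n{\alpha^2\epsilon^2}\log\frac{k+l}\delta\Big).
\]
\end{theorem}
\begin{proof}
Each round leaves at least $2(k+l)$ items, so every call is valid. Apply Lemma~\ref{lem:cut} to each round, conditionally on the past. With probability at least $1-\sum_r\delta_r\ge1-\delta/2$, the loop lowers $\theta_{[k]}(R)$ by at most $\sum_r\epsilon_r\le\epsilon/2$. By Theorem~\ref{thm:tr} and \eqref{eq:prefix}, the output is an $(\epsilon/2)$-top-$k$ subset of the final pool with probability at least $1-\delta/2$. This proves correctness.

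Round $r$ starts with at most $8^{-r}n$ items, and rounding up at most doubles $N$. So the loop costs at most
\[
\sum_{r\ge0}\frac{8^{-r}n}{2\alpha^2\epsilon_r^2}\log\frac{16k}{\delta_r}
=\frac{8n}{\alpha^2\epsilon^2}\sum_{r\ge0}2^{-r}\log\frac{2^{r+6}k}\delta
=\frac{16n}{\alpha^2\epsilon^2}\log\frac{128k}\delta .
\]
The last call has $m\le\min\{n,16(k+l)\}$ items and costs at most $\frac m{2\alpha^2\epsilon^2}\log\frac{2m^2}\delta$. The bound follows because $m\le n$ and $m\log m=O(k\log(2k)+l\log l)$.
\end{proof}

The second bound in Theorem~\ref{thm:kis} is that of Theorem~8 of \citet{RLS18}. The first matches Theorem~\ref{thm:lb} when $\alpha$ is constant.

\section{Conclusion}\label{sec:conclusion}
The bounds of \citet{RLS18} follow from two estimates: the information that a query carries about one item, and the probability that counting wins misorders one pair. These estimates also settle the dependence on the list length. For constant $C$, and for $\epsilon,\delta\le1/4$ with $1-3\epsilon\ge1/C$, the worst case sample complexity of $k$-IS is
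\[
\Theta\Big(\frac{n\log(k/\delta)+l\log l}{\epsilon^2}\Big).
\]
\citet{RLS18} asked whether their lower bound is tight for $l>2$. It is tight exactly when $l\log l=O(n\log(k/\delta))$. This includes every $l\le n/\log n$, and it excludes $l=n$ with $k$ and $\delta$ fixed.

\section{Proof of Theorem~\ref{thm:lb}}\label{sec:prooflb}
\begin{proof}
For $X\subseteq[n-1]$ of size $k-1$ or $k$, let instance $X$ give score $1$ to the items of $X$, score $1-3\epsilon/2$ to item $n$, and score $1-3\epsilon$ to the rest. Its only correct answer is $X\cup\{n\}$ if $|X|=k-1$, and $X$ if $|X|=k$. (For $X=\emptyset$, rescaling the largest score to $1$ changes neither this answer nor the law of any query.) Let $\cE_X$ be the event that the algorithm returns the answer of $X$. These events are pairwise disjoint, and $\PP_X(\cE_X)\ge1-\delta$. Let $T$ be the largest expected number of queries on these instances. We may assume $T<\infty$.

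\medskip\noindent\textbf{Step 1: Changing one item.}
Suppose that $X$ and $Y$ differ only in item $i$, and let $N_i$ be the number of queries that contain $i$. We claim that
\begin{equation}\label{eq:change}
\log\frac1{\PP_Y(\cE_X)}\le\frac{576\,\epsilon^2}{l}\,\EE_XN_i .
\end{equation}
Let $a$ and $b$ be the scores of $i$ in $X$ and $Y$. A query without $i$ has the same law in both instances. For a query $S\ni i$, put $\beta=\theta(S\setminus\{i\})$. The expected log-likelihood ratio of its winner under $X$ is
\[
\log\frac{b+\beta}{a+\beta}+\frac a{a+\beta}\log\frac ab
\le\frac{(a-b)^2}{b(a+\beta)}\le\frac{144\,\epsilon^2}l ,
\]
by $\log x\le x-1$, $|a-b|=3\epsilon$, and the fact that all scores are at least $1/4$. Let $\Lambda$ be the log-likelihood ratio of the whole run. Its increments are bounded and $T<\infty$, so summing their conditional means gives $\EE_X\Lambda\le(144\epsilon^2/l)\,\EE_XN_i$.

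For any event $F$ determined by the run, $\PP_Y(F)=\EE_X[e^{-\Lambda}\mathbf 1_F]$. Jensen's inequality conditionally on $F$ gives $\EE_X[\Lambda\mathbf 1_F]\ge\PP_X(F)\log\frac{\PP_X(F)}{\PP_Y(F)}$. Add this for $\cE_X$ and its complement. With $p=\PP_X(\cE_X)\ge3/4$ and $q=\PP_Y(\cE_X)\le1/4$, we get
\[
\EE_X\Lambda\ge p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\ge p\log\frac1q-\log2\ge\frac14\log\frac1q .
\]
This proves \eqref{eq:change}.

\medskip\noindent\textbf{Step 2: Averaging.}
Let $\langle\cdot\rangle$ denote the average over all pairs $G\subset H\subseteq[n-1]$ with $|G|=k-1$ and $|H|=k$, and write $H=G\cup\{i\}$. Each $H$ has $k$ choices of $G$, whose answers are distinct and wrong for $H$. Hence $\langle\PP_H(\cE_G)\rangle\le\delta/k$. Each $G$ has $n-k$ choices of $i$, and every query contains $l$ items. Hence $\langle\EE_GN_i\rangle\le lT/(n-k)$. By Jensen's inequality and \eqref{eq:change},
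\[
\log\frac k\delta\le\Big\langle\log\frac1{\PP_H(\cE_G)}\Big\rangle\le\frac{576\,\epsilon^2\,T}{n-k}.
\]
As $n-k\ge n/2$, this is already the lower bound of \citet{RLS18}.

For the additional term, exchange the roles of $G$ and $H$. Each $G$ has $n-k$ choices of $H$, so $\langle\PP_G(\cE_H)\rangle\le\delta/(n-k)$. Also $\EE_HN_i\le T$. Therefore
\[
\log l\le\log\frac{n-k}\delta\le\Big\langle\log\frac1{\PP_G(\cE_H)}\Big\rangle\le\frac{576\,\epsilon^2\,T}l .\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:pair}}\label{sec:proofpair}
\begin{proof}
Let $m=|R|$, and let $p_i$ and $p_j$ be the probabilities that $i$ and $j$ win one random query. The query contains $i$ with probability $l/m$ and has total score at most $l$, so $p_i\ge\theta_i/m$.

Exchanging $i$ and $j$ is a bijection $S\mapsto S'$ from the queries containing $i$ to those containing $j$. Put $\beta=\theta(S\setminus\{i\})\ge(l-1)/C$. Then $\theta(S')\ge\theta_j+\beta$ whether or not $j\in S$, and $\beta/(\theta_j+\beta)\ge4\alpha$ by \eqref{eq:alpha}. Thus
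\[
\frac{\PP(j\mid S')}{\PP(i\mid S)}\le\frac{\theta_j(\theta_i+\beta)}{\theta_i(\theta_j+\beta)}
=1-\frac{\theta_i-\theta_j}{\theta_i}\cdot\frac\beta{\theta_j+\beta}
\le1-\frac{4\alpha\epsilon}{\theta_i}.
\]
Summing over $S$ and using $\sqrt{1-x}\le1-x/2$ gives $\sqrt{p_j}\le(1-2\alpha\epsilon/\theta_i)\sqrt{p_i}$. Therefore
\[
(\sqrt{p_i}-\sqrt{p_j})^2\ge\frac{4\alpha^2\epsilon^2p_i}{\theta_i^2}\ge\frac{4\alpha^2\epsilon^2}m .
\]
Let $w_i$ and $w_j$ be the numbers of wins of $i$ and $j$, and put $z=\sqrt{p_i/p_j}>1$. Item $j$ can precede $i$ only if $w_j\ge w_i$. The $N$ winners are i.i.d., so Markov's inequality gives
\[
\PP(w_j\ge w_i)\le\EE z^{w_j-w_i}
=\big(1-(\sqrt{p_i}-\sqrt{p_j})^2\big)^N
\le e^{-4\alpha^2\epsilon^2N/m}\le\eta .\qedhere
\]
\end{proof}

\end{document}
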